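# On Factoring the Proximal Map into Shrinkages

Claude

*Autonomous unpublished manuscript*

## Abstract

Several proximal maps used in practice are computed exactly by running a fixed sequence of scalar or blockwise shrinkages. We ask when such a formula exists, allowing any number of factors with arbitrary directions, centers and profiles. The projection onto a closed convex set is a product of scalar shrinkages if and only if the set is a polyhedron with no obtuse dihedral angle. In particular, isotonic regression on $n$ points is a product of $\binom n2$ fixed half-space projections, and the projection onto a regular simplex with $n$ vertices is a product of $2^n-2$. Both counts are optimal among factorizations obtained by repeated prox-decomposition. The proximal map of a norm is a product of shrinkages if and only if the norm is a tree-structured sum of Euclidean seminorms, up to one exceptional family of planar pieces that we describe exactly.

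## 1 Introduction

Yu [1] studied the prox-decomposition

$$\mathsf P_{f+g}=\mathsf P_f\circ\mathsf P_g, \tag{1}$$

which explains the known formulas for tree-structured group norms [2] and for the fused lasso [3]. Further sufficient conditions appear in [4], and a version with a modified inner factor in [5].

These two examples end quite differently. For a tree-structured norm, (1) can be repeated until each factor merely shrinks one block of coordinates. For the fused lasso, it leaves the proximal map of total variation, which is handed to a separate algorithm. This raises the question of the present paper: *which proximal maps can be broken down all the way, into a finite product of shrinkages?*

A test for (1) on given summands cannot settle this. The factors may repeat, they may use directions that do not occur in the function, and their partial products need not be proximal maps. For instance, Ouyang [6] analyzes the product of the projections onto two half-spaces, which is exact for parallel or orthogonal normals but not in general. We will see that an acute wedge is repaired by one auxiliary half-space, whereas no finite number of shrinkages repairs an obtuse one.

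Section 3.1 answers the question for projections, and the answer is Coxeter's class of non-obtuse polyhedra [7]. Finite algorithms for cones in this class are well known [8–10], but they choose their steps by inspecting the input. We show that one sequence of half-space projections serves all inputs, and that no other convex set has this property. Section 3.2 counts the factors. Sections 3.3 and 3.4 answer the question for all finite-valued gauges. In both settings (1) turns out to be complete: whenever a factorization exists, one can be found by repeating (1). To our knowledge these characterizations are new.

We work in $\mathbb R^n$ with the Euclidean norm $\|\cdot\|$. For a subspace $V$, $\Pi_V$ is the orthogonal projector and $\|x\|_V=\|\Pi_Vx\|$. For a nonempty closed convex set $C$, $\mathsf P_C$ is the projection and $N_C(x)$ is the normal cone. The polar of a cone $C$ is $C^\circ$. A gauge is a positively homogeneous convex function, and all our gauges are finite-valued. A *product* is a finite, possibly empty, composition.

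## 2 Preliminary

Let $\Gamma_0$ denote the closed proper convex functions, and let $\mathsf P_f(x)=\operatorname{argmin}_z\frac12\|z-x\|^2+f(z)$.

**Definition 1.** *A scalar shrinkage is the proximal map of $\phi(\langle a,\cdot\rangle)$, where $\|a\|=1$ and $\phi\in\Gamma_0(\mathbb R)$. Its subspace is $V=\mathbb Ra$. A block shrinkage is the proximal map of $\phi(\|\cdot-c\|_V)$, where $\dim V\ge2$, $c\in V$, and $\phi\in\Gamma_0(\mathbb R)$ is even. A shrinkage is a map of either kind.*

Examples are translations, half-space projections, clipping, and scalar or group soft-thresholding. The *displacement* $D=\mathsf{Id}-E$ of a shrinkage $E$ is

$$D(x)=\rho(\langle a,x\rangle)\,a\qquad\text{or}\qquad D(x)=\rho(\|x-c\|_V)\,\frac{\Pi_V(x-c)}{\|x-c\|_V}, \tag{2}$$

where $\rho=\mathsf{Id}-\mathsf P_\phi$ and $0/0=0$. Here $\rho$ ranges over all nondecreasing 1-Lipschitz functions, odd ones in the block case [11]. Both kinds are preserved under conjugation by translations.

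Proximal maps are firmly nonexpansive: $\langle Dx-Dy,Ex-Ey\rangle\ge0$. In particular $D$ is monotone and 1-Lipschitz. For a product $E_N\circ\cdots\circ E_1$ and an input $x=x_0$, write $x_j=E_j(x_{j-1})$ and $p_j(x)=x_{j-1}-x_j$. Summing over the factors gives

$$\sum_j\|p_j(x)-p_j(y)\|^2\le\|x-y\|^2-\|x_N-y_N\|^2. \tag{3}$$

We use four known facts.

**(F1)** [1, Theorem 1] Let $f,g\in\Gamma_0$ with $f+g\not\equiv\infty$. If $\partial g(\mathsf P_f(x))\supseteq\partial g(x)$ for all $x$, then (1) holds.

**(F2)** [12, Proposition 3.4] For firmly nonexpansive maps $E_j$, the range of $\mathsf{Id}-E_N\circ\cdots\circ E_1$ and the set $\sum_j\operatorname{ran}(\mathsf{Id}-E_j)$ have the same closure.

**(F3)** [13, Chapter 6] A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The inverse is entrywise positive if the matrix is irreducible.

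**(F4)** Let $q_1,\dots,q_r$ be pairwise nonproportional positive semidefinite quadratic forms of rank at least two. If $R_0+\sum_kR_k\sqrt{q_k}=0$ on a nonempty open set, with real rational functions $R_k$, then every $R_k$ is zero. Indeed, the $q_k$ are nonassociate irreducible real polynomials, so no product of a nonempty subfamily is a square, and Kummer theory applies [14, §VI.8].

## 3 Main Results

We look for all solutions of

$$\mathsf P_f\overset{?}{=}E_N\circ\cdots\circ E_1, \tag{4}$$

where $f$ is an indicator or a gauge, and $N$ and the shrinkages $E_j$ may depend on $f$ in any way. Two instances of the constructions below show what this freedom allows.

**Example 1.** *For $C=\{x_1\le x_2\le x_3\}$, alternating between the two constraints need not terminate. A redundant constraint finishes the job:*

$$\mathsf P_C=\mathsf P_{\{2x_1\le x_2+x_3\}}\circ\mathsf P_{\{x_2\le x_3\}}\circ\mathsf P_{\{x_1\le x_2\}}.$$

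**Example 2.** *For $f=|x_1|+2|x_2|+|x_1-x_2|$, we can visit one direction twice:*

$$\mathsf P_f=\mathsf P_{|x_1|}\circ\mathsf P_{|x_2|}\circ\mathsf P_{|x_1-x_2|}\circ\mathsf P_{|x_2|}.$$

### 3.1 Projections

Let $C$ be a polyhedron with unit outer facet normals $a_1,\dots,a_m$, taken parallel to its affine hull. A *ridge* is a nonempty face of dimension $\dim C-2$. We call $C$ *non-obtuse* if $\langle a_i,a_k\rangle\le0$ whenever facets $i$ and $k$ meet in a ridge. This says that all dihedral angles are at most $\pi/2$.

**Theorem 1.** *For a nonempty closed convex set $C$, consider the following properties.*

*i). $C$ is a non-obtuse polyhedron;*

*ii). $\mathsf P_C$ is a product of half-space projections;*

*iii). $\mathsf P_C$ is a product of scalar shrinkages;*

*iv). $\mathsf P_C$ is a product of shrinkages.*

*The first three are equivalent and imply the fourth. If $C$ is a polyhedron or a cone, all four are equivalent.*

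The Euclidean ball shows that the last assertion needs a hypothesis. We begin with some classical geometry [7], including the short proof.

**Lemma 1.** *Let $C=\{x:\langle a_i,x\rangle\le\beta_i,\ i=1,\dots,m\}$ be non-obtuse with nonempty interior, with one inequality per facet.*

*i). The projection of $C$ onto the hyperplane of a facet is that facet.*

*ii). $\langle a_i,a_k\rangle\le0$ for all $i\ne k$.*

*iii). A set $S$ is the set of tight constraints at some point of $C$ iff $\{a_i\}_{i\in S}$ is linearly independent.*

*Proof:* The projection of $x\in C$ onto hyperplane $i$ is $x+ta_i$ with $t\ge0$. It satisfies the constraints of all facets meeting facet $i$ in a ridge, and these cut out facet $i$ in its hyperplane. This gives i). Taking $x$ on facet $k$ but not on facet $i$ gives ii).

For iii), fix an interior point $y$. Suppose the constraints in $S$ are tight at $z$, and write a linear dependence as $v=\sum_I\lambda_ia_i=\sum_J\lambda_ka_k$, with $I,J\subseteq S$ disjoint and $\lambda\ge0$. By ii), $\|v\|^2\le0$. Pairing $v=0$ with $z-y$ gives $\lambda=0$.

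Conversely, suppose the normals in $S$ are independent. By (F3), the projection of $y$ onto the intersection of their hyperplanes is $y+\sum_S\lambda_ia_i$ with $\lambda\ge0$. By ii), all other constraints stay slack there. ■

Keep the setting of Lemma 1, with $m\ge1$. Let $H$ be the half-space of the last facet $F$, and put $a=a_m$. Let $C^-$ be the polyhedron obtained by deleting that constraint, and let $Z=F+\mathbb Ra$. The facets of $Z$ are indexed by some of the $k<m$, with normals proportional to $a_k'=a_k-\langle a_k,a\rangle a$. For $k\ne l$,

$$\langle a_k',a_l'\rangle=\langle a_k,a_l\rangle-\langle a_k,a\rangle\langle a_l,a\rangle\le0. \tag{5}$$

So $C^-$ and $Z$ are non-obtuse, have nonempty interior, and have fewer facets than $C$. The next proof uses the principle behind [8–10], that tight constraints stay tight.

**Proposition 1.** *We have $C=(Z\cap H)\cap C^-$ and*

$$\mathsf P_C=\mathsf P_{Z\cap H}\circ\mathsf P_{C^-},\qquad \mathsf P_{Z\cap H}=\mathsf P_Z\circ\mathsf P_H. \tag{6}$$

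*Proof:* Lemma 1 gives $C\subseteq Z$, hence the first assertion. The last identity holds because $Z$ and $H$ constrain orthogonal components.

Let $y=\mathsf P_{C^-}(x)$. If $y\in H$, then $y\in C$ and both sides of the remaining identity send $x$ to $y$. Otherwise $z=\mathsf P_{Z\cap H}(y)$ equals $\mathsf P_F(y)$, so

$$y-z=\mu a+\sum_{k<m}\lambda_ka_k,$$

where $\lambda\ge0$ is supported on the constraints tight at $z$. Since $\langle a,y-z\rangle>0$ and $\langle a,a_k\rangle\le0$, we have $\mu>0$. Thus $y-z\in N_C(z)$.

If a constraint $k<m$ were tight at $y$ and slack at $z$, we would have $\langle a_k,y-z\rangle>0$. But then $\lambda_k=0$, and the display gives $\langle a_k,y-z\rangle\le0$. Hence $x-y\in N_{C^-}(y)\subseteq N_C(z)$. Adding, $x-z\in N_C(z)$, that is, $z=\mathsf P_C(x)$. ■

*Proof of Theorem 1:* i) $\Rightarrow$ ii): If $C$ has nonempty interior, apply (6) and induct on the number of facets. In general, let $L$ be the subspace parallel to $\operatorname{aff}C$. Then $\mathsf P_C=\mathsf P_{C+L^\perp}\circ\mathsf P_{\operatorname{aff}C}$, and $C+L^\perp$ is non-obtuse with nonempty interior. The map $\mathsf P_{\operatorname{aff}C}$ is a product of projections onto mutually orthogonal hyperplanes, each a product of two half-space projections.

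The implications ii) $\Rightarrow$ iii) $\Rightarrow$ iv) are trivial. For the converses, suppose $\mathsf P_C=E_N\circ\cdots\circ E_1$.

*Step 1: normalization.* By (3), each $p_j$ is constant on $C$, say equal to $d_j$. Put $t_j=d_1+\dots+d_j$, so $t_0=t_N=0$. Replace $E_j$ by $E_j(\cdot-t_{j-1})+t_j$. The product is unchanged, and each new factor is firmly nonexpansive and fixes $C$ pointwise. Its displacement $\tilde D_j$ is a map of the form (2) minus the constant $d_j\in V_j$. A common fixed point of the factors is fixed by $\mathsf P_C$, so

$$C=\bigcap_j\{\tilde D_j=0\}. \tag{7}$$

Each set on the right is closed and convex, being the fixed-point set of a nonexpansive map.

Place the origin at any point of $C$, so that $L=\operatorname{span}C$. Call factor $j$ *flat* if $\Pi_{V_j}\Pi_L$ has rank at most one. All scalar factors are flat. For a flat factor, $\tilde D_j|_L$ depends on a single linear form, so its zero set in $L$ is polyhedral. Also, $\Pi_L\tilde D_j$ takes values in a line.

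A factor that is not flat comes from a block shrinkage, with some center $c$ and profile $\rho$. It has $d_j=0$, since otherwise (2) would confine $\Pi_{V_j}C$ to a ray. Hence $\rho$ vanishes on $[0,r)$, where $r=\sup_{x\in C}\|x-c\|_{V_j}>0$. If $C$ is a cone, then $r=\infty$ and the factor is the identity.

By (7), $C$ is therefore a polyhedron under iii), and also under iv) if it is a cone. It remains to show that a polyhedron satisfying iv) is non-obtuse.

*Step 2: reduction to a wedge.* Suppose facets 1 and 2 meet in a ridge and $\langle a_1,a_2\rangle>0$. Place the origin in the relative interior of this ridge. Near the origin, $C$ coincides with

$$T=\{x\in L:\langle a_1,x\rangle\le0,\ \langle a_2,x\rangle\le0\}.$$

The maps $\tilde D_j(\epsilon\,\cdot)/\epsilon$ are 1-Lipschitz and vanish at $0$. Along some sequence $\epsilon\downarrow0$ they all converge locally uniformly, say to $\bar D_j$. The maps $\mathsf{Id}-\bar D_j$ are firmly nonexpansive, fix $T$ pointwise, and have product $\mathsf P_T$.

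Each $\Pi_L\bar D_j$ takes values in a line. This is clear for flat factors. For the others, $\bar D_j=0$ if $c=0$, because $r>0$. If $c\ne0$, then (2) shows that $\bar D_j$ takes values in $\mathbb Rc$.

Monotonicity gives $\langle\bar D_j(x),x-tz\rangle\ge0$ for $z\in T$ and $t>0$. Letting $t\to\infty$, we see that all values of all $\bar D_j$ lie in $T^\circ$.

*Step 3: the first factor that acts.* Let $j$ be the first index such that $\bar D_j(y)\ne0$ for some $y\in L$. It exists because $T\ne L$. Put $b=\Pi_L\bar D_j(y)$. Then $b\ne0$, since $\langle b,y\rangle\ge\|\bar D_j(y)\|^2$. Moreover $b\in T^\circ\cap L=\operatorname{cone}(a_1,a_2)$, so $\langle b,a_i\rangle>0$ for both $i=1$ and $i=2$.

Fix $i$ and $z\in T\cap a_i^\perp$. Take $x=z+ta_i$, with $t>0$ so large that $\langle b,x-y\rangle>0$. The first $j-1$ factors fix $x$. We have $\Pi_L\bar D_j(x)=\theta b$, and monotonicity gives $\theta\ge1$.

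The displacements along the trajectory of $x$ sum to $x-\mathsf P_T(x)=ta_i$, which is orthogonal to $z$. They all lie in $T^\circ$, so each is orthogonal to $z$. Hence $\langle b,z\rangle=0$. These $z$ span $L\cap a_i^\perp$, so $b$ is parallel to $a_i$. This cannot hold for both values of $i$. ■

**Corollary 1.** *The projection onto the probability simplex is a product of shrinkages. Isotonic regression on a finite poset is such a product iff the poset is a disjoint union of chains. The projection onto the $\ell_1$ ball in dimension at least three is not, nor is the projection onto any nonpolyhedral cone.*

*Proof:* Distinct facet normals of a regular simplex have negative inner product. The isotonic cone has one facet normal $e_i-e_k$ for each covering pair. Two of these have positive inner product exactly when the pairs share their lower element or share their upper element. Adjacent unit normals of the $\ell_1$ ball have inner product $(n-2)/n$. Apply Theorem 1 and Lemma 1. ■

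### 3.2 Number of Factors

Let $C$ be non-obtuse with nonempty interior. Its *diagram* is the graph on the facets that joins $i$ and $k$ when $\langle a_i,a_k\rangle<0$. Borrowing a term from [15], we call a nonempty set of facets a *tube* if it is connected in the diagram and its normals are linearly independent. Let $\tau(C)$ be the number of tubes.

A *recursive factorization* of $\mathsf P_C$ is one obtained by repeating (1) until only half-spaces remain. Formally, it is a binary tree with root $C$ and half-spaces at the leaves. Each inner node is the intersection of its children $A,B$ and satisfies $\mathsf P_{A\cap B}=\mathsf P_A\circ\mathsf P_B$.

**Theorem 2.** *$\mathsf P_C$ is a product of at most $\tau(C)$ half-space projections. Every recursive factorization has at least $\tau(C)$ leaves.*

*Proof:* *Upper bound.* For a set $J$ of facets, let $\tau(C,J)$ count the tubes meeting $J$. We show by induction on $m$ that at most $\tau(C,J)$ half-space projections compute $\mathsf P_C$ on all inputs satisfying the constraints outside $J$. If $J$ is empty, none are needed. Otherwise assume $m\in J$ and use (6).

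The factor $\mathsf P_{C^-}$ costs at most $\tau(C^-,J\setminus\{m\})$, which counts the tubes of $C$ that meet $J$ and avoid $m$. The factor $\mathsf P_H$ accounts for the tube $\{m\}$.

Let $J'$ consist of the facets of $Z$ whose indices are neighbors of $m$ in the diagram of $C$. The other constraints of $Z$ are constraints of $C^-$ with normals orthogonal to $a$, so they hold after $\mathsf P_H\circ\mathsf P_{C^-}$. Thus $\mathsf P_Z$ costs at most $\tau(Z,J')$. By (5), an edge in the diagram of $Z$ is either an old edge or joins two neighbors of $m$. Hence $S\mapsto S\cup\{m\}$ injects the tubes of $Z$ meeting $J'$ into the tubes of $C$ properly containing $\{m\}$. The total is at most $\tau(C,J)$.

*Lower bound.* Let $S$ be a tube, and use Lemma 1 to choose a point whose tight set is exactly $S$. We claim that some leaf has this point on its boundary and has outer normal $\sum_{i\in S}\lambda_ia_i$ with all $\lambda_i>0$. The boundary of such a leaf meets $C$ exactly in the face defined by $S$, so distinct tubes give distinct leaves.

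We prove the claim by induction on the number of leaves. Move the chosen point to the origin, replace every node by its tangent cone there, and prune nodes that become $\mathbb R^n$. The identities in the tree still hold near the origin, hence everywhere by homogeneity. We may therefore assume that all nodes are cones and $S=\{1,\dots,m\}$. All nodes have nonempty interior, and they are non-obtuse by Theorem 1. If $m=1$, every leaf equals $C$. So let $m\ge2$, with $\mathsf P_C=\mathsf P_A\circ\mathsf P_B$ at the root.

First, every facet normal $b$ of $B$ is a facet normal of $C$. To see this, let $x\in C$, $y=\Pi_{b^\perp}x$, and $z=\mathsf P_C(y)$. Lemma 1 gives $y\in B$. For all $t\ge0$ we then have $\mathsf P_B(y+tb)=y$, and so $\mathsf P_C(y+tb)=z$. Since $C$ is a cone, $y+tb-z\perp z$ for all $t\ge0$, whence $b\perp z$. Thus $y-z\perp x-y$, and

$$0\ge\langle y-z,x-z\rangle=\|y-z\|^2.$$

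So $\Pi_{b^\perp}C\subseteq C$, and $C\cap b^\perp$ is a facet.

If $B=C$, apply the induction hypothesis to $B$. Otherwise some $a_j$ is not a facet normal of $B$. Choose a leaf $i\ne j$ of a spanning tree of the diagram, so that $U=S\setminus\{i\}$ is connected. From $\mathsf P_C=\mathsf P_A\circ\mathsf P_B$ and $C\subseteq A$ we get

$$B\cap C^\circ\subseteq A^\circ\subseteq C^\circ.$$

For $W=U$ or $W=S$, consider the vectors $x\in\operatorname{span}\{a_k\}_{k\in W}$ with

$$1<\langle a_j,x\rangle<2,\qquad-\epsilon<\langle a_k,x\rangle<0\quad(k\in W\setminus\{j\}).$$

By (F3), for small $\epsilon$ they are positive combinations of $\{a_k\}_{k\in W}$. They therefore satisfy all constraints of $C$ except the $j$th, and lie in $B\cap C^\circ$. It follows that $A^\circ$ has dimension $m$ and meets $\operatorname{span}\{a_k\}_{k\in U}$ in a face of dimension $m-1$. The facet normals of $A$ are independent by Lemma 1. We can thus list them as $b_1,\dots,b_m$, with the first $m-1$ in that span.

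Let $S'$ be the component of $b_m$ in the diagram of $A$. It is a tube of $A$. Define $v\in\operatorname{span}\{a_k\}_{k\in S}$ by $\langle a_k,v\rangle=\delta_{ik}$. Then $v\perp b_l$ for $l\notin S'$, so $v\in\operatorname{span}\{b_l\}_{l\in S'}$. By (F3), all coefficients of $v$ in the basis $\{a_k\}$ are positive. Hence every $a_k$ occurs in some $b_l$ with $l\in S'$. Each $b_l$ lies in $C^\circ$, so its coefficients are nonnegative.

By induction, some leaf below $A$ has normal $\sum_{l\in S'}\mu_lb_l$ with all $\mu_l>0$. This normal has a positive coefficient on every $a_k$, as claimed. ■

**Example 3.** *The diagram of $C_n=\{x_1\le\dots\le x_n\}$ is a path, so $\tau=\binom n2$. The construction above reads as follows. For $k=2,\dots,n$, and for $i=k-1,\dots,1$, project onto*

$$\Big\{x:\ x_i\le\frac{x_{i+1}+\dots+x_k}{k-i}\Big\}.$$

*For fixed $k$ these half-spaces have mutually orthogonal normals. The inner loop is therefore the projection onto their intersection $A_k$, and $\mathsf P_{C_k}=\mathsf P_{A_k}\circ\mathsf P_{C_{k-1}}$, where $C_k$ constrains the first $k$ coordinates. So the factorization is recursive, and $\binom n2$ is the exact minimum for recursive factorizations.*

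**Example 4.** *A regular simplex in $\mathbb R^{n-1}$ has a complete diagram on $n$ facets, and its tubes are the nonempty proper subsets. By (5), all diagrams in the construction stay complete, so each step is a full application of (6). The exact minimum for recursive factorizations is $2^n-2$.*

### 3.3 Planar Gauges

We now turn to gauges. The plane carries a large family of factorizations that no tree structure explains. They require one right angle, and impose nothing on the remaining angles or on the weights.

**Proposition 2.** *Let $\kappa_w=\sum_{i=1}^mw_i|\langle a_i,\cdot\rangle|$ on $\mathbb R^2$, with positive weights and pairwise nonparallel unit vectors $a_i$. If two of the $a_i$ are orthogonal, then $\mathsf P_{\kappa_w}$ is a product of maps $\mathsf P_{t|\langle a_i,\cdot\rangle|}$.*

*Proof:* After changing signs and order, write $a_i=(-\sin\theta_i,\cos\theta_i)$ and $u_i=(\cos\theta_i,\sin\theta_i)$, with $\theta_1<\dots<\theta_m<\theta_1+\pi$. Regard the indices as a cycle, with $\theta_{i+m}=\theta_i+\pi$. The *gaps* $\delta_i^\pm=|\theta_{i\pm1}-\theta_i|$ lie in $(0,\pi/2]$. For any $w\ge0$, put $h_i=\kappa_w(u_i)$. Then

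$$\partial\kappa_w(u_i)=h_iu_i+[s_i-w_i,\ s_i+w_i]\,a_i,$$

where $s_i=s_i(w)$ is linear in $w$ and independent of $w_i$. Since $\kappa_w$ is linear between consecutive rays,

$$h_{i\pm1}=h_i\cos\delta_i^\pm+(w_i\pm s_i)\sin\delta_i^\pm. \tag{8}$$

A *move* lowers one weight $w_i$ to a value $w_i'\ge|s_i|$. Every move splits off a factor:

$$\mathsf P_{\kappa_w}=\mathsf P_{\kappa_{w'}}\circ\mathsf P_{(w_i-w_i')|\langle a_i,\cdot\rangle|}. \tag{9}$$

Indeed, $h_iu_i\in\partial\kappa_{w'}(u_i)$, so $\kappa_{w'}(x)\ge h_i|\langle u_i,x\rangle|=\kappa_{w'}(\langle u_i,x\rangle u_i)$. Projecting onto either closed half-plane bounded by $\mathbb Ru_i$ thus increases neither $\kappa_{w'}$ nor the distance to a point of that half-plane. Hence $\mathsf P_{\kappa_{w'}}$ preserves both half-planes, and (F1) gives (9).

We induct on $m$, the case $m=2$ being separable. Let $m\ge3$, let $\mu,\nu$ index an orthogonal pair, and call the other indices *ordinary*. It suffices to reach, in finitely many moves that keep all weights positive, a state with $s_i=0$ for some ordinary $i$. One more move then deletes that term.

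Suppose this is impossible. A move can be stopped at any intermediate value, so each ordinary $s_i$ has a fixed sign $\sigma_i\in\{\pm1\}$ on all states reachable in this way. We compare two runs from the initial weights.

In the first run, keep $w_\mu$ fixed and cycle forever through the other indices, replacing $w_i$ by $(w_i+|s_i|)/2$ whenever $w_i>|s_i|$. The weights stay positive and converge, so the decrements tend to zero. In the limit, $w_i\le\sigma_is_i$ for all $i\ne\mu$, for a suitable choice of the sign $\sigma_\nu$.

Draw an arrow from each $i\ne\mu$ to $i-\sigma_i$. Let $\delta$ be the gap crossed by this arrow and $\delta'$ the other gap at $i$. By (8), in the limit,

$$h_{i-\sigma_i}\le h_i\cos\delta,\qquad h_{i+\sigma_i}\ge h_i\cos\delta'. \tag{10}$$

As $w_\mu>0$, we have $h_i>0$ for $i\ne\mu$. So $h$ strictly decreases along arrows. The arrows from $\nu$ must therefore lead to $\mu$, along one of the two arcs of the cycle between them. Call this arc $I$.

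The second run keeps $w_\nu$ fixed instead. Its arrows lead from $\mu$ to $\nu$ along an arc $J$. *The arrows at ordinary indices are the same in both runs.*

Suppose one of the two arcs has no ordinary index. If $I$ is the other arc, all ordinary arrows point toward $\mu$. If $I$ is the arc with no ordinary index, its single gap is $\pi/2$, and (10) gives $h_\mu=0$. Then only $w_\mu$ survives in the limit and $h_i=w_\mu|\sin(\theta_i-\theta_\mu)|$, so again all ordinary arrows point toward $\mu$. By the second run they also all point toward $\nu$, a contradiction.

Suppose instead that both arcs have ordinary indices. Then $I\ne J$, and all gaps are less than $\pi/2$. Let $k$ be the neighbor of $\mu$ on $J$, at gap $\delta_J$. Let $\delta_I$ be the gap between $\nu$ and its neighbor on $I$. In the first run, the arrows from $k$ pass through $\nu$ and on to $\mu$, crossing $\delta_I$ and at least one other gap. Also $\mu=k+\sigma_k$. Thus (10) gives

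$$h_k\cos\delta_J\le h_\mu<h_k\cos\delta_I.$$

Hence $\delta_J>\delta_I$. The second run gives $\delta_I>\delta_J$, again a contradiction. ■

### 3.4 General Gauges

Proposition 2 turns out to be the only exception to tree structure.

**Definition 2.** *A finite set $\mathcal V$ of nonzero subspaces is almost tree-structured if*

*(T1) any two members that are not both lines are nested or orthogonal;*

*(T2) its lines can be partitioned into mutually orthogonal classes, each consisting either of one line, or of at least three lines in a common plane, two of which are orthogonal.*

**Theorem 3.** *Let $\kappa$ be a gauge. Then $\mathsf P_\kappa$ is a product of shrinkages if and only if*

$$\kappa=\langle\ell,\cdot\rangle+\sum_{V\in\mathcal V}w_V\|\cdot\|_V \tag{11}$$

*for some $\ell\in\mathbb R^n$, some almost tree-structured $\mathcal V$, and positive weights $w_V$. In that case a translation and maps $\mathsf P_{t\|\cdot\|_V}$ with $V\in\mathcal V$ suffice.*

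**Remark 1.** *A gauge has at most one representation (11), even without conditions on $\mathcal V$. By (F4), it determines the terms with $\dim V\ge2$. The gradient jumps of the remainder then determine the lines and their weights. So the theorem can be checked directly on any given sum of this form.*

*Proof:* $\Leftarrow$: The classes of lines act on orthogonal subspaces, so Proposition 2 handles their sum. Add the other terms in order of nondecreasing dimension, as in [2] and [1, Corollary 3]. When $w_V\|\cdot\|_V$ is added, the current sum $g$ is a gauge on $V$ plus a gauge on $V^\perp$. The new proximal map multiplies the $V$-component by a number in $[0,1]$ and fixes the other component. This can only enlarge $\partial g$, so (F1) applies. Finally, the linear term translates the input by $-\ell$.

$\Rightarrow$: Let $\mathsf P_\kappa=E_N\circ\cdots\circ E_1$.

*Step 1: the trajectory is forced.* The range of $\mathsf{Id}-\mathsf P_\kappa$ is the compact set $\partial\kappa(0)$. By (F2), each displacement has bounded range. By (2), the closure $K_j$ of this range is a ball in $V_j$, of some radius $w_j\ge0$. It is centered at zero in the block case.

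In the scalar case, write $E_j$ as the composition of a translation and a shrinkage whose ball is centered. Conjugation by a translation does not change the range of a displacement, so we can move all translations to the input and absorb them into a linear term of $\kappa$. After discarding identity factors, all $K_j$ are centered and all $w_j>0$. Now (F2) gives $\partial\kappa(0)=\sum_jK_j$, that is,

$$\kappa=\sum_jw_j\|\cdot\|_{V_j}.$$

Call $z$ *generic* if $\Pi_{V_j}z\ne0$ for every $j$. The input $x=z+\nabla\kappa(z)$ has output $z$. Its displacements satisfy $p_j\in K_j$ and $\sum_j\langle p_j,z\rangle=\kappa(z)$. So each $p_j$ maximizes $\langle\cdot,z\rangle$ on $K_j$, and

$$p_j=w_j\frac{\Pi_{V_j}z}{\|z\|_{V_j}},\qquad x_j=z+\nabla g_j(z),\qquad\text{where } g_j=\sum_{k>j}w_k\|\cdot\|_{V_k}. \tag{12}$$

Both $p_j$ and $x_j$ are odd in $z$.

We show by downward induction on $j$ that $\mathcal W=\{V_k:k>j\}$ is almost tree-structured. It is empty for $j=N$. Assume the statement for $j$, and collect equal subspaces to write $g=g_j=\sum_{W\in\mathcal W}\omega_W\|\cdot\|_W$. We must show that $V=V_j$ can be added, and may assume $V\notin\mathcal W$. We identify each line in $\mathcal W$ with a unit vector $b$ spanning it.

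*Step 2: a block factor.* By (2) and (12), $\Pi_V\nabla g(z)-c\in\mathbb R\Pi_Vz$. Comparing $z$ with $-z$ gives $\Pi_V\nabla g(z)\in\mathbb R\Pi_Vz$. Thus, for every skew-symmetric $A$ with $A=\Pi_VA\Pi_V$ and every generic $z$,

$$0=\langle\nabla g(z),Az\rangle=\sum_{W\in\mathcal W}\omega_W\frac{\langle\Pi_Wz,Az\rangle}{\|z\|_W}.$$

The terms from lines are locally linear. By (F4), the numerator vanishes identically for each $W$ of dimension at least two, which means $A\Pi_W=\Pi_WA$. So such a $W$ is invariant under all these $A$. If $y\in W$ and $\Pi_Vy\ne0$, the vectors $Ay$ and $A^2y$ span $V$ as $A$ varies. Hence $W\supseteq V$ or $W\perp V$.

What remains of the identity says that $A\sum_b\omega_b\operatorname{sign}\langle b,z\rangle\,b=0$ on each chamber of the hyperplanes $b^\perp$. Comparing two chambers separated only by $b^\perp$ gives $Ab=0$ for all $A$, so $b\perp V$. Thus adding $V$ preserves (T1) and (T2).

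*Step 3: a scalar factor.* Let $V=\mathbb Ra$. Firm nonexpansiveness of $E_j$, applied to the trajectories for $z$ and $-z$, gives $\langle p_j,x_j\rangle\ge0$. That is,

$$\operatorname{sign}\langle a,z\rangle\cdot\langle a,z+\nabla g(z)\rangle\ge0.$$

Since $V\notin\mathcal W$, the points $y\in a^\perp$ with $\Pi_Wy\ne0$ for all $W\in\mathcal W$ form a dense open subset of $a^\perp$. Letting generic $z$ approach such a $y$ from both sides gives

$$0=\langle a,\nabla g(y)\rangle=\sum_{W\in\mathcal W}\omega_W\frac{\langle\Pi_Wa,y\rangle}{\|y\|_W}. \tag{13}$$

Terms with $a\in W$ vanish. If $a\notin W$ and $\dim W\ge2$, the form $\|\cdot\|_W^2$ on $a^\perp$ has rank $\dim W$ and kernel $(W+V)^\perp$. Two distinct such subspaces give different kernels. Otherwise they would have equal dimension and nonzero intersection, contrary to (T1). So (F4) shows that $\Pi_Wa$ is parallel to $a$, and hence is zero. This proves (T1) for $\mathcal W\cup\{V\}$.

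Now (13) reduces to $\sum_b\omega_b\langle a,b\rangle\operatorname{sign}\langle b,y\rangle=0$. If $\langle a,b\rangle\ne0$, the term of $b$ jumps across $a^\perp\cap b^\perp$, and another term must jump there too. Therefore:

$(*)$ If a line $b$ of $\mathcal W$ is not orthogonal to $a$, then $\operatorname{span}(a,b)$ contains a second line $b'$ of $\mathcal W$.

If $a$ is orthogonal to all lines of $\mathcal W$, it forms a new class. Otherwise take $b,b'$ from $(*)$. If they belong to the same class, then $a$ lies in the plane of that class and joins it.

If they belong to different classes, then $b\perp b'$ and $a=\lambda b+\lambda'b'$ with $\lambda\lambda'\ne0$. Suppose the class of $b$ is not a singleton. It then contains another line $d$ not orthogonal to $b$, hence not orthogonal to $a$. By $(*)$, $\mathcal W$ contains a line spanned by

$$a+\gamma d=(\lambda b+\gamma d)+\lambda'b'$$

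for some $\gamma$. This vector has nonzero components in the spans of two different classes, which is impossible. So $b$, and likewise $b'$, is alone in its class. The lines $a,b,b'$ form a new class, and (T2) holds. ■

**Corollary 2.** *Let $n\ge2$. The proximal map is a product of shrinkages*

*i). for the $\ell_p$ norm iff $p\in\{1,2\}$, or $p=\infty$ and $n=2$;*

*ii). for the total variation of a graph with positive edge weights iff the graph is a matching;*

*iii). for the planar norm whose unit ball is a regular $2m$-gon iff $m$ is even.*

*Proof:* For $1<p<\infty$, differentiability away from zero forces $\mathcal V=\{\mathbb R^n\}$, so $p=2$. The $\ell_1$ norm has the form (11), and so does the planar $\ell_\infty$ norm, which is a rotated multiple of it. A polyhedral norm of the form (11) involves only lines, by (F4), so its dual ball is a sum of segments and has centrally symmetric faces. The cross-polytope has triangular faces when $n\ge3$. This proves i).

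The edges of a matching give orthogonal lines. Two adjacent edges give lines at angle $\pi/3$, and their plane contains at most one more edge line, orthogonal to neither. This proves ii).

The norm in iii) is a sum over $m$ equally spaced lines, and these contain an orthogonal pair iff $m$ is even. ■

**Remark 2.** *By ii), the total variation factor in the fused lasso formula of [3] cannot be reduced to shrinkages once $n\ge3$, although isotonic regression on the same chain can. Adding a regularizer may also create a factorization: $|x_1|+|x_1-x_2|$ has none, while $|x_1|+\epsilon|x_2|+|x_1-x_2|$ has one for every $\epsilon>0$.*

## 4 Conclusion

We have determined which projections are products of scalar shrinkages, and which polyhedra, cones and finite-valued gauges have proximal maps that are products of scalar and block shrinkages. The answers are the non-obtuse polyhedra and the almost tree-structured sums of Euclidean seminorms, up to a linear term. In each case repeated prox-decomposition reaches everything that an arbitrary product can.

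Two questions remain open. The lower bound of Theorem 2 is proved only for recursive factorizations, and we do not know whether an unrestricted product can use fewer than $\tau(C)$ half-spaces. We have also not classified the sets, such as balls, that become admissible with block shrinkages but are neither polyhedra nor cones.
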